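# A Large-update Interior Point Algorithm with One Factorization per Update, and the Arithmetic Complexity of Sparse Linear and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a primal-dual interior point algorithm for semidefinite optimization (SDO) of order $n$, with $m$ constraints and diagonal blocks of order at most $d$. It uses a kernel function whose two barrier terms act in opposite directions. From a strictly feasible point in a wide neighborhood of the central path, it halves the barrier parameter with one factorization and $O(d\sqrt n\log n)$ back-solves. Combined with a known randomized block Krylov solver, this gives new bounds in exact real arithmetic. If the constraints have $\mathrm{nz}$ nonzero entries, each halving takes an expected $\tilde O((m+\sqrt n)(\mathrm{nz}+n))$ operations for linear optimization, and $\tilde O((m+n)(\mathrm{nz}+n^\omega))$ for SDO, where $\omega$ is an exponent of matrix multiplication. In this model, a linear problem with $O(n)$ nonzero entries thus needs $\tilde O(n^2)$ operations per halving, without fast matrix multiplication. An analogous bound holds for monotone linear complementarity problems.

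**Keywords** Semidefinite optimization, linear optimization, kernel functions, large-update algorithms, sparse matrices, complexity of algorithms

**MR(2020) Subject Classification** 90C05, 90C22, 90C51, 68Q25

## 1 Introduction

We study the pair of semidefinite optimization (SDO) problems

$$(P)\quad \min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ 1\le i\le m,\quad X\succeq0,$$

$$(D)\quad \max_{y,Z}\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+Z=C,\quad Z\succeq0 .$$

All matrices belong to the space $\mathbf E$ of symmetric matrices of order $n\ge2$ with a fixed block diagonal structure. The $A_i$ are linearly independent and have $\mathrm{nz}$ nonzero entries in total. The largest block has order $d$, so $d=1$ is linear optimization (LO) and $d=n$ is general SDO.

Kernel functions were introduced to lower the cost of large-update interior point (IP) algorithms. Peng, Roos and Terlaky [22] and Bai, El Ghami and Roos [2] showed that $O(\sqrt n\log n)$ Newton steps suffice after each constant-factor reduction of the barrier parameter. Achache [1] analyzed for SDO the kernel function with a double barrier term

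$$\psi(t)=t^2-1+\frac{t^{1-q_1}-1}{q_1-1}+\frac{t^{1-q_2}-1}{q_2-1}. \tag{1.1}$$

In these algorithms every Newton step has a new scaling and needs a new factorization, which is usually the dominant cost.

Several techniques reuse a factorization. Partial updating [5, 16] replaces refactorization in LO by $O(n)$ rank-one corrections per halving of the barrier parameter. Multiple correctors [11] and quasi-Newton steps [12] reuse it for a few solves. The splitting method of [20] keeps one factorization, but its bound is polynomial in $1/\epsilon$. Refinements of partial updating give $\tilde O(\sqrt m(\mathrm{nz}+m^2))$ operations per halving for LO [19], or about the cost of a dense matrix multiplication [4, 27]. For SDO, see [13, 14, 25, 26]. Sparse linear systems [17, 23] and sparse $p$-norm regression problems [9] can be solved faster than dense matrices are known to be multiplied. We know of no such result for general sparse LO.

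In this paper we turn the two barrier terms of (1.1) against each other:

$$\varphi(t)=\frac{(1-t)^{1-q}-1}{q-1}+\frac{(1+t)^{1-q}-1}{q-1},\qquad -1<t<1. \tag{1.2}$$

This function is applied to an accumulated residual, while the scaling stays fixed. Starting in the neighborhood (2.1) below, we obtain the following bounds for each halving.

- One factorization and $O(d\sqrt n\log n)$ back-solves suffice (Theorem 5.6). For LO this is the bound of [2, 22] with back-solves in place of factorizations, and the additional work per back-solve is $\tilde O(n)$. The algorithm is deterministic.
- LO needs $\tilde O((m+\sqrt n)(\mathrm{nz}+n))$ expected operations (Theorem 5.9). For $m\ge\sqrt n$ this matches, up to logarithms, the classical bound for solving one Newton system exactly by conjugate gradients. For $m=\Theta(n)$ and $\mathrm{nz}=O(n)$ it is $\tilde O(n^2)$, against $n^{2.5}$ and $n^\omega$ for the bounds above.
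- SDO needs $\tilde O((m+n)(\mathrm{nz}+n^\omega))$ expected operations (Theorem 5.9). For $m=\Theta(n^2)$ and $\mathrm{nz}=O(n^2)$ this is $\tilde O(n^{2+\omega})$, against $n^{2\omega}+n^{4.5}$ in [13].

Operations are exact arithmetic operations, comparisons and square roots on real numbers. We make no claim about bit complexity, and the gain in operations concerns sparse data only.

Several ingredients have a history. The residual (3.2) is that of Douglas–Rachford splitting [21]. Opposite barriers confine a spectrum in [3]. Refreshing different variables at different rates is the idea of multirate integration [8]. Learning the troublesome part of a matrix in order to save matrix-vector products is used for games in [15]. The linear solver in Section 5.3 is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [6, 7].

Section 2 recalls the scaled Newton system. Section 3 defines the search direction and the algorithm, and Section 4 gives the properties of $\varphi$. The complexity bounds are proved in Section 5, and Section 6 concludes.

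We write $A\bullet B=\mathrm{Tr}(AB)$, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The $j$-th block of $W\in\mathbf E$ is $W_j$. The notation $\tilde O$ hides powers of $\log n$. Finally, $\omega\in(2,3]$ is any number such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations.

## 2 The Central Path and the Scaled Newton System for SDO

The central path consists of the strictly feasible triples $(X,y,Z)$ with $XZ=\mu I$, $\mu>0$. We use the wide neighborhood

$$\mathcal N(\mu)=\{(X,y,Z)\text{ strictly feasible}:\ \lambda_{\min}(XZ)\ge\mu,\ \ X\bullet Z\le12n\mu\}, \tag{2.1}$$

which contains the $\mu$-center. We assume throughout that a point of $\mathcal N(\mu^0)$ is given for some $\mu^0>0$.

Let $(X,y,Z)\in\mathcal N(\mu)$, and let $X=GG^T$ be the Cholesky decomposition. Put

$$\bar X=G^{-1}XG^{-T},\qquad \bar Z=\frac1\mu G^TZG,\qquad \bar A_i=\frac1\mu G^TA_iG .$$

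Then $\bar X=I$, and $\bar Z$ has the eigenvalues of $XZ/\mu$. Hence

$$\bar X\succeq I,\qquad\bar Z\succeq I,\qquad \max\{\mathrm{Tr}\,\bar X,\mathrm{Tr}\,\bar Z\}\le\bar X\bullet\bar Z\le12n. \tag{2.2}$$

The convergence analysis uses only (2.2). It therefore also covers the Nesterov–Todd scaling, for which $\bar X=\bar Z=V$.

For $R\in\mathbf E$, the scaled Newton system is

$$\begin{cases}\bar A_i\bullet D_X=0,\quad 1\le i\le m,\\ \sum_{i=1}^m\Delta y_i\bar A_i+D_Z=0,\\ D_X+D_Z=R.\end{cases} \tag{2.3}$$

It reduces to $N\Delta y=-(\bar A_i\bullet R)_{i=1}^m$, where $N=(\bar A_i\bullet\bar A_k)_{i,k}$ is positive definite. The linear constraints are preserved by the displacement

$$\Delta X=GD_XG^T,\qquad \Delta y,\qquad \Delta Z=\mu G^{-T}D_ZG^{-1}. \tag{2.4}$$

Write $D_X=\mathcal PR$. A *back-solve* is one application of the linear map $\mathcal P$ or of its adjoint $\mathcal P^*$. All back-solves at one scaling can use the same factorization of $N$.

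Here $\mathcal P$ is an orthogonal projection, and $D_X\bullet D_Z=0$. With Section 5.4 in mind, we use only the linearity of $\mathcal P$ and

$$D_X\bullet D_Z\ge0\quad\text{for every }R. \tag{2.5}$$

## 3 The New Search Direction and the Primal-dual IP Algorithm

Fix $q=18+2\lceil\log_2n\rceil$ and a threshold $\gamma\ge8d$. For a symmetric matrix $H$ with $\|H\|_2<1$, define

$$B_1(H)=(I-H)^{-q},\qquad B_2(H)=(I+H)^{-q},\qquad w(H)=\mathrm{Tr}\,(B_1(H)+B_2(H)).$$

The kernel function (1.1) gives the right-hand side $V^{-q_1}+V^{-q_2}-2V$ in (2.3). We use instead

$$R(H)=B_1(H)+B_2(H)-\bar X-\bar Z,\qquad H\in\mathbf E. \tag{3.1}$$

Let $(D_X,D_Z)$ solve (2.3) for $R(H)$, and put $U(H)=\bar X+\mathcal PR(H)-B_1(H)$. Then

$$\bar X+D_X=B_1(H)+U(H),\qquad \bar Z+D_Z=B_2(H)-U(H). \tag{3.2}$$

The residual $U(H)$ may be large. We vary $H$ so that its average becomes small in the spectral norm.

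The inner procedure runs over the time interval $0\le t\le3$. It keeps a matrix $W\in\mathbf E$, a delayed copy $H$ of $W$, and a set of marked blocks. Initially $W=0$ and no block is marked. Time is divided into *rounds*, and a round starting at $t_0$ has four steps.

1. **Marking.** Each unmarked block $j$ with $w(W_j)>\gamma$ is marked, and $W_j$ is reset to $0$. Marks are kept until $t=3$, so a block is reset at most once.
2. **Copying.** Set $H:=W$ and $w_j:=w(W_j)$ for all $j$.
3. **Motion.** Let $W$ move according to $dW/dt=U(H)$. At each time $t_0+i/(8qw_j)$, $i=1,2,\dots$, strictly before the end of the round, *refresh* block $j$ by setting $H_j:=W_j$.
4. **Stopping.** End the round at the first time $t$ at which
$$t=3,\qquad\text{or}\qquad t-t_0=\frac1{8q\gamma},\qquad\text{or}\qquad\int_{t_0}^t\|U(H)\|=\frac1{5q}. \tag{3.3}$$

The matrix $H$ is piecewise constant and $W$ is piecewise linear, so all integrals are finite sums. An unmarked block has $w_j\le\gamma$ and is never refreshed inside a round. Lemma 5.5 uses this to carry out a round with three back-solves.

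> **Input:** an accuracy $\epsilon>0$; a threshold $\gamma\ge8d$; a point $(X,y,Z)\in\mathcal N(\mu^0)$.
>
> $\mu:=\mu^0$;
>
> **while** $12n\mu>\epsilon$ **do**
>
> - compute $G,\bar X,\bar Z$ and factorize $N$;
> - run the inner procedure until $t=3$;
> - solve (2.3) with $R^*=\frac14\int_0^3R(H(t))\,dt$;
> - add the displacement (2.4) to $(X,y,Z)$;
> - set $\mu:=\mu/2$;
>
> **end**

**Figure 1** Algorithm

## 4 The Two-sided Kernel Function and Its Properties

The function $\varphi$ in (1.2) is even and convex, with $\varphi(0)=0$ and

$$\varphi'(t)=(1-t)^{-q}-(1+t)^{-q},\qquad \varphi''(t)=q(1-t)^{-q-1}+q(1+t)^{-q-1}.$$

Put $\Phi(H)=\mathrm{Tr}\,\varphi(H)$. Then $\Phi(H)\ge0$ and $\varphi'(H)=B_1(H)-B_2(H)$.

**Lemma 4.1** *Let $H$ be symmetric of order $l$, with $\|H\|_2<1$. Then:*

(i) *$B_2(H)\succeq B_1(H)^{-1}\succ0$;*

(ii) *$B_1(H)\bullet B_2(H)\le2l+\frac1{12}w(H)$;*

(iii) *if $\|H\|_2\le\frac12$, then $w(H)\le2q\Phi(H)+4l$;*

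(iv) *if $\|H\|_2\ge\frac12$, then $\Phi(H)>66n$.*

*Proof* It suffices to consider one eigenvalue $t$. Part (i) follows from $1-t^2\le1$.

For (ii), we may assume $t\ge0$. If $t\ge3/q$, then $(1+t)^q\ge(1+3/18)^{18}>12$, so $(1-t^2)^{-q}\le\frac1{12}(1-t)^{-q}$. If $t<3/q$, then Bernoulli's inequality gives $(1-t^2)^q\ge1-9/q\ge\frac12$.

For (iii), we have $1\pm t\ge\frac12$, and hence
$$(1-t)^{-q}+(1+t)^{-q}\le2(1-t)^{1-q}+2(1+t)^{1-q}=2(q-1)\varphi(t)+4 .$$

For (iv), the inequality $2^{q/2-1}\ge q$ gives
$$\varphi(\tfrac12)\ge\frac{2^{q-1}-2}{q-1}\ge2^{q/2}\ge512n. \qquad\square$$

**Lemma 4.2** *Let $Y,Y_1,Y_2$ be symmetric, with $\|Y\|_2\le\frac12$ and $\|Y_i-Y\|\le\frac1{5q}$ for $i=1,2$. Then*
$$\Phi(Y_2)\le\Phi(Y_1)+\varphi'(Y_1)\bullet(Y_2-Y_1)+4q\,w(Y)\,\|Y_2-Y_1\|^2 .$$

*Proof* Put $a=\|Y\|_2$ and $\rho=1/(5q)$. The eigenvalues of $Y_1$ and $Y_2$ lie in $J=[-a-\rho,a+\rho]$. We have
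$$1-a-\rho\ge(1-a)(1-2\rho),\qquad (1-2\rho)^{q+1}\ge1-2\rho(q+1)\ge\tfrac12 .$$
Therefore, on $J$,
$$\varphi''\le2q(1-a-\rho)^{-q-1}\le4q(1-a)^{-q-1}\le8q\,w(Y).$$
Let $(\alpha_i,u_i)$ and $(\beta_k,v_k)$ be orthonormal eigensystems of $Y_1$ and $Y_2$. Taylor's theorem gives
$$\varphi(\beta_k)\le\varphi(\alpha_i)+\varphi'(\alpha_i)(\beta_k-\alpha_i)+4q\,w(Y)(\beta_k-\alpha_i)^2 .$$
Multiplying by $(u_i^Tv_k)^2$ and summing over $i,k$ proves the lemma. $\square$

## 5 Complexity Analysis

In the integrals below, $U,B_1,B_2$ are evaluated at the current $H$.

### 5.1 The Effect of One Barrier Update

Let $L(t)$ be the sum of the values $\Phi(W_j)$ discarded by resets up to time $t$.

**Lemma 5.1** *If $\|W\|_2\le\frac12$ up to time $t$, then*
$$\Phi(W(t))+L(t)\le\int_0^t\Big((B_1-B_2)\bullet U+\tfrac12\|U\|^2\Big).$$

*Proof* Fix a block $j$. Divide $[0,t]$ at the starts of rounds and at the refreshes of this block, and let $[t_1,t_2]$ be one of the pieces. On it, $H_j$ is constant and equals $W_j(t_1)$, taken after any reset. Moreover $t_2-t_1\le1/(8qw_j)$.

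By (3.3), both $W_j(t_1)$ and $W_j(t_2)$ are within distance $1/(5q)$ of the value of $W_j$ in step 2 of the round. Lemma 4.2 and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Phi(W_j(t_2))-\Phi(W_j(t_1))&\le\int_{t_1}^{t_2}\varphi'(H_j)\bullet U_j+4qw_j\Big\|\int_{t_1}^{t_2}U_j\Big\|^2\\&\le\int_{t_1}^{t_2}\Big(\varphi'(H_j)\bullet U_j+\tfrac12\|U_j\|^2\Big).\end{aligned}$$
Summed over all pieces and blocks, the left-hand sides equal $\Phi(W(t))+L(t)$. $\square$

Write $g(H)=(B_1+U)\bullet(B_2-U)$ for the inner product of the pair (3.2).

**Proposition 5.2** *At every time $t$ reached by the inner procedure, we have $\|W(t)\|_2<\frac12$ and*
$$\Phi(W(t))+L(t)+\frac12\int_0^t\|U\|^2+\frac{11}{12}\int_0^tw(H)\le66n, \tag{5.1}$$
$$\Big\|\int_0^tU\Big\|_2\le1,\qquad\int_0^tg(H)\le12n. \tag{5.2}$$

*Proof* Suppose first that $\|W\|_2\le\frac12$ up to time $t$. The $j$-th block of $\int_0^tU$ is $W_j(t)$ plus at most one discarded value of $W_j$. This proves the first part of (5.2).

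Expanding $g$ gives $(B_1-B_2)\bullet U=B_1\bullet B_2-\|U\|^2-g(H)$. By Lemma 5.1, Lemma 4.1(ii) and $t\le3$,
$$\Phi(W(t))+L(t)+\frac12\int_0^t\|U\|^2+\int_0^tg(H)\le6n+\frac1{12}\int_0^tw(H). \tag{5.3}$$

On the other hand, (3.2), (2.5) and (2.2) give
$$\begin{aligned}g(H)&=D_X\bullet D_Z+\bar Z\bullet(B_1+U)+\bar X\bullet(B_2-U)-\bar X\bullet\bar Z\\&\ge w(H)+(\bar Z-\bar X)\bullet U-12n .\end{aligned}$$
Since $\|\int_0^tU\|_2\le1$, we also have
$$\Big|(\bar Z-\bar X)\bullet\int_0^tU\Big|\le\mathrm{Tr}\,\bar X+\mathrm{Tr}\,\bar Z\le24n .$$
Hence $\int_0^tg(H)\ge\int_0^tw(H)-60n$, and substitution in (5.3) yields (5.1). In particular $\int_0^tw(H)\le72n$. Using this in (5.3) gives the second part of (5.2).

It remains to justify the assumption on $W$. The matrix $W$ starts at zero and is continuous within rounds, and resets do not increase its spectral norm. At a first time with $\|W\|_2=\frac12$, inequality (5.1) would hold and contradict Lemma 4.1(iv). $\square$

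**Lemma 5.3** *The inner procedure terminates, and the following bounds hold.*

(i) *There are at most $24q\gamma+100q\sqrt n+1$ rounds.*

(ii) *At most $264qn/\gamma$ blocks are marked. None is marked if $\gamma\ge133qn$.*

(iii) *There are $O(q^2n)$ refreshes.*

*Proof* At most $24q\gamma$ rounds end by the second condition in (3.3). By (5.1) and the Cauchy–Schwarz inequality,
$$\int_0^t\|U\|\le\sqrt{3\cdot132n}\le20\sqrt n .$$
Thus at most $100q\sqrt n$ rounds end by the third condition, which proves (i).

When block $j$ is marked, Lemma 4.1(iii) gives $2q\Phi(W_j)>\gamma-4d\ge\gamma/2$. Its reset therefore increases $L$ by at least $\gamma/(4q)$. Since $L\le66n$, the first part of (ii) follows.

Lemma 4.1(iii) and (5.1) also give $w(W)\le132qn+4n\le133qn$ at all times. This proves the second part of (ii).

A round of duration $\ell$ contains at most $8q\ell\sum_jw_j\le1064\,q^2n\ell$ refreshes. The durations add up to $3$, which proves (iii). $\square$

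The resets are what give (ii). Without them, (5.1) would bound the number of blocks with $w(W_j)>\gamma$ at any one time, but this set of blocks could keep changing.

**Theorem 5.4** *One iteration of the algorithm maps a point of $\mathcal N(\mu)$ to a point of $\mathcal N(\mu/2)$.*

*Proof* Let $\bar X_+,\bar Z_+$ be the new iterates in the old scaling, and put $\tilde B_i=\frac13\int_0^3B_i$. By linearity and (3.2),
$$\bar X_+=\frac14\Big(\bar X+\int_0^3U\Big)+\frac34\tilde B_1,\qquad\bar Z_+=\frac14\Big(\bar Z-\int_0^3U\Big)+\frac34\tilde B_2 .$$
By (2.2) and (5.2), it follows that $\bar X_+\succeq\frac34\tilde B_1\succ0$ and $\bar Z_+\succeq\frac34\tilde B_2\succ0$.

Lemma 4.1(i) says that $\begin{pmatrix}B_1&I\\ I&B_2\end{pmatrix}\succeq0$. Averaging this inequality gives $\tilde B_2\succeq\tilde B_1^{-1}$. Consequently $\bar Z_+\succeq\frac9{16}\bar X_+^{-1}$, so $\lambda_{\min}(\bar X_+\bar Z_+)>\frac12$.

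The function $R\mapsto(\bar X+D_X)\bullet(\bar Z+D_Z)$ is quadratic, and it is convex by (2.5). The matrix $R^*$ is a convex combination of $0$, with weight $\frac14$, and of the matrices $R(H(t))$. Hence
$$\bar X_+\bullet\bar Z_+\le\frac14\bar X\bullet\bar Z+\frac14\int_0^3g(H)\le6n .$$
In the original variables, $\lambda_{\min}(X_+Z_+)\ge\mu/2$ and $X_+\bullet Z_+\le12n(\mu/2)$. $\square$

### 5.2 Iteration Bound

Let $k$ be the dimension of the subspace of $\mathbf E$ supported on the blocks marked at $t=3$. By Lemma 5.3, $k\le264qnd^2/\gamma$.

**Lemma 5.5** *The inner procedure can be carried out with three back-solves per round and $3k$ further back-solves. The other work consists of $O(nd^2\log q)$ operations per round, $O(kd^2+d^3\log q)$ operations per refresh, and $O(knd)$ operations in total for marking.*

*Proof* Let $\Pi$ be the orthogonal projection onto the currently marked blocks. We store $\Pi\mathcal P\Pi$ and $\Pi\mathcal P^*\mathcal P\Pi$ as matrices in the standard orthonormal basis of these blocks. When a block is marked, we compute $\mathcal PF$, $\mathcal P^*F$ and $\mathcal P^*\mathcal PF$ for each of its basis elements $F$. This supplies all new rows and columns.

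At the start of a round, we compute $B_1$ and $B_2$ by inversion and repeated squaring. Two back-solves then give $U$ and $\mathcal P^*U$. During the round we maintain only
$$\Pi W,\qquad \Pi U,\qquad\Pi\mathcal P^*U,\qquad\|U\|^2,\qquad \int\|U\|,$$
together with $\Pi B_1$, $\Pi B_2$ and their integrals. Between refreshes, each of these quantities is constant or linear in time. We can therefore find the next refresh, or the end of the round, and advance to it in $O(k+1)$ operations.

A refresh concerns a marked block. It changes $B_1$ by a matrix $F_1$ and $R(H)$ by a matrix $F$, both supported on that block. They are computed in $O(d^3\log q)$ operations. The residual changes by $\mathcal PF-F_1$, so the changes in $\Pi U$, $\Pi\mathcal P^*U$ and $\|U\|^2$ are, respectively,
$$\Pi\mathcal PF-F_1,\qquad \Pi\mathcal P^*\mathcal PF-\Pi\mathcal P^*F_1,$$
$$2(\mathcal P^*U)\bullet F-2U\bullet F_1+F\bullet\mathcal P^*\mathcal PF-2F_1\bullet\mathcal PF+\|F_1\|^2 .$$
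All three are obtained from the stored data in $O(kd^2)$ operations.

At the end of a round of duration $\ell$, the integrals of $B_1$ and $B_2$ over the round are known on all blocks, since the unmarked blocks of $H$ have not changed. A third back-solve gives the full increment of $W$:
$$\int U=\ell\bar X+\mathcal P\int R(H)-\int B_1. \qquad\square$$

**Theorem 5.6** *Let $0<\epsilon<12n\mu^0$ and $\gamma=8d\sqrt n$. From a point of $\mathcal N(\mu^0)$, the algorithm finds a strictly feasible point with $X\bullet Z\le\epsilon$ in*
$$\Big\lceil\log_2\frac{12n\mu^0}{\epsilon}\Big\rceil \tag{5.4}$$
*iterations. Each iteration uses one Newton matrix $N$, $O(d\sqrt n\log n)$ back-solves with that matrix, and $O(d^3n^{3/2}\log^3n)$ other operations.*

*Proof* The number of iterations follows from Theorem 5.4. By Lemma 5.3, both $k$ and the number of rounds are $O(qd\sqrt n)$, and there are $O(q^2n)$ refreshes. Lemma 5.5 gives the stated bounds for the inner procedure. The scaling and the final step add one back-solve and $O(nd^2)$ operations. $\square$

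### 5.3 Arithmetic Complexity

We now replace the factorization of $N$ by an implicit inverse built from matrix-vector products. We need two known results, which we state without proof.

**Proposition 5.7** (i) ([7, Theorem 2.1]) *Let $N$ have order $rs$ and nonzero leading principal minors. Let $E$ be the $rs\times r$ matrix formed by stacking $s$ copies of $I_r$. Put $\Lambda=\mathrm{diag}(\delta_1I_r,\dots,\delta_sI_r)$ and $S=\Lambda N\Lambda$. Then the determinant of*
$$\mathcal K=[E,\ SE,\ \dots,\ S^{s-1}E]$$
*is a nonzero polynomial in $\delta_1,\dots,\delta_s$.*

(ii) ([10, 18]; see [6, 7]) *Given a nonsingular block Hankel matrix with $s\times s$ blocks of order $r$, a representation of its inverse can be computed in $\tilde O(sr^3)$ operations. With this representation, the inverse can be applied to a vector in $\tilde O(sr^2)$ operations.*

The next lemma is the construction of [6, 7], with the block size matched to the number of systems.

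**Lemma 5.8** *Let $N\succ0$ have order $m$, and suppose that multiplying a vector by $N$ costs at most $T\ge m$ operations. Then $K$ systems with matrix $N$ can be solved exactly in an expected*
$$\tilde O\big((m+K)T+mK^2\big)$$
*operations. Each right-hand side may depend on the earlier solutions.*

*Proof* Put $r=\min\{K,m\}$ and $s=\lceil m/r\rceil$. Pad $N$ with an identity block to order $rs<2m$, and apply Proposition 5.7(i). The polynomial $\det\mathcal K$ has degree at most $rs^2$. Choose the $\delta_i$ independently and uniformly from $\{1,\dots,2rs^2\}$. By the Schwartz–Zippel lemma, $\mathcal K$ is nonsingular with probability at least $\frac12$.

In that case $\mathcal H=\mathcal K^TS\mathcal K$ is a nonsingular block Hankel matrix with blocks $E^TS^{i+j+1}E$, $0\le i,j<s$, and
$$N^{-1}=\Lambda\,\mathcal K\,\mathcal H^{-1}\mathcal K^T\Lambda .$$
A product with $E$, $E^T$ or $\Lambda$ costs $O(m)$ operations. Forming $\mathcal H$ therefore costs $O(srT)=O(mT)$, and representing its inverse costs $\tilde O(mr^2)$.

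We apply $\mathcal K^T$ by repeated multiplication by $S$, and $\mathcal K$ by Horner's rule. One solve thus costs $O(sT)+\tilde O(mr)$. Since $Ks\le m+K$, the total is as stated.

Finally, we check each solution by one multiplication by $N$. We draw new $\delta_i$ if a check fails, a division by zero occurs, or a subroutine exceeds its operation bound. A successful draw is never discarded, so the expected number of draws is at most two. $\square$

**Theorem 5.9** *Suppose that a point of $\mathcal N(\mu^0)$ is given. In exact real arithmetic, each of the iterations counted in* (5.4) *can be performed with the following expected number of operations.*

(i) *For blocks of order at most $d$, the number is $\tilde O\big((m+d\sqrt n)(\mathrm{nz}+nd^2)\big)$, without fast matrix multiplication. In particular, for LO it is*
$$\tilde O\big((m+\sqrt n)(\mathrm{nz}+n)\big).$$

(ii) *For general SDO, the number is $\tilde O\big((m+n)(\mathrm{nz}+n^\omega)\big)$.*

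*Proof* We never form the $\bar A_i$ or $N$. Since $GG^T=X$,
$$(Nv)_i=\mu^{-2}A_i\bullet X\Big(\sum_{l=1}^mv_lA_l\Big)X .$$
A product with $N$ thus costs $T=O(\mathrm{nz}+nd^2)$, and $m\le\mathrm{nz}$. A back-solve consists of one solve with $N$ and $O(T)$ further operations.

For (i), apply Theorem 5.6 and Lemma 5.8 with $K=O(qd\sqrt n)$. We have $K^2=\tilde O(nd^2)$, so the term $mK^2$ is $\tilde O(mT)$. The other work is $\tilde O(KT)$.

For (ii), take $\gamma=133qn$. By Lemma 5.3, no block is marked, hence none is refreshed, and there are $O(q^2n)$ rounds. Each round needs three back-solves, two inversions of positive definite matrices and $O(\log q)$ matrix products. Such inversions and the Cholesky decomposition cost $O(n^\omega)$ operations by block elimination. Now apply Lemma 5.8 with $T=O(\mathrm{nz}+n^\omega)$ and $K=O(q^2n)$. Again $K^2=\tilde O(T)$. $\square$

**Remark 5.10** In Lemma 5.8, as many as $\min\{m,\sqrt T\}$ solves have the same cost bound as one solve. For LO with $m=\Theta(n)$ and $\mathrm{nz}=O(n)$, this number is of order $\sqrt n$. The quadratic bound therefore depends on reducing the $O(n)$ corrections of partial updating to $\tilde O(\sqrt n)$ back-solves.

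### 5.4 Monotone Linear Complementarity Problems

Let $M\in\mathbb R^{n\times n}$ satisfy $v^TMv\ge0$ for all $v$. The problem is to find $x,z\ge0$ with $z=Mx+c$ and $x^Tz=0$. It contains the optimality conditions of convex quadratic optimization.

**Theorem 5.11** *Suppose that $x,z>0$ are given with $z=Mx+c$, $\min_ix_iz_i\ge\mu^0>0$ and $x^Tz\le12n\mu^0$. Then a feasible pair with $x^Tz\le\epsilon$ is found in the number of iterations* (5.4). *Each iteration uses one Newton matrix and $O(\sqrt n\log n)$ back-solves. It can be performed in an expected $\tilde O(n(\mathrm{nz}(M)+n))$ exact real operations, where $\mathrm{nz}(M)$ counts the nonzero entries of $M$.*

*Proof* Identify vectors with diagonal matrices, so that $d=1$ and $X=\mathrm{diag}(x)$. Put $\bar M=XMX/\mu$, and replace the first two equations of (2.3) by $D_Z=\bar MD_X$. The displacement (2.4) then preserves $z=Mx+c$.

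The map $\mathcal P=(I+\bar M)^{-1}$ exists, and (2.5) holds. Hence Sections 5.1 and 5.2 apply unchanged. With $N=(I+\bar M)^T(I+\bar M)\succ0$, we have
$$\mathcal P=N^{-1}(I+\bar M)^T,\qquad\mathcal P^*=(I+\bar M)N^{-1}.$$
The operation count follows from Lemma 5.8 with $m=n$, $T=O(\mathrm{nz}(M)+n)$ and $K=O(q\sqrt n)$. $\square$

**Remark 5.12** The self-dual embedding of an LO problem [24] is a monotone complementarity problem of order $O(n)$ with $O(\mathrm{nz}+n)$ nonzero entries, and the all-one vector is a central point. Theorem 5.11 therefore reduces its gap to $\epsilon\le1$ in an expected $\tilde O(n(\mathrm{nz}+n)\log\frac n\epsilon)$ operations. No starting point for the original problem is needed.

## 6 Conclusion

A double barrier term, with its two parts acting in opposite directions, allows a large update to be completed at a fixed scaling. For LO, $O(\sqrt n\log n)$ back-solves with one factorization replace the same number of Newton steps. In exact arithmetic, this gives nearly quadratic expected cost per update for LO and monotone complementarity problems with $O(n)$ nonzero entries. It also improves the known bound for sparse SDO with many constraints.

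The Krylov matrices in Section 5.3 may be very ill-conditioned, and we leave open whether comparable bounds hold for bit operations. Theorem 5.6 does not depend on that solver. Numerical tests of the algorithm with an ordinary sparse Cholesky factorization would be a natural next step.
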